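\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\usepackage{cite}
\theoremstyle{change}

\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
{\theorembodyfont{\rmfamily}\newtheorem{example}[definition]{Example:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$\medskip}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fri}{\mathfrak{i}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\KC}{\mathcal{K}}
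\newcommand{\OC}{\mathcal{O}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\ZC}{\mathcal{Z}}
\newcommand{\HB}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The collapse of control sets for singular linear control systems on nilpotent Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A singular linear control system on a simply connected nilpotent Lie group can satisfy the Lie algebra rank condition and have no control set with nonempty interior. We study the control sets that remain in this situation. Suppose that the derivation is semisimple on the subalgebra belonging to its imaginary eigenvalues, or that this subalgebra is abelian. Then the collapse is governed by a coadjoint orbit of some dimension $2r>0$: the union of all control sets has codimension at least $r$, and each control set has codimension at least $r+1$. These bounds hold in any step and are sharp. In step two, when the derivation vanishes on the derived algebra, the control sets over the main control set of the abelianization are level sets of polynomials of degree at most two over a single convex set. For collapsed one-input systems on Heisenberg groups of any dimension we list all control sets. This corrects one case of the known three-dimensional classification.
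\end{abstract}

\section{Introduction}

A linear control system (LCS) on a Lie group has a drift whose flow consists of automorphisms, and invariant control vector fields. Such systems were introduced by Markus \cite{Markus} for matrix groups and by Ayala and Tirao \cite{AT} in general. By a theorem of Jouan \cite{Jouan}, they and their quotients model all transitive control-affine systems whose vector fields are complete and generate a finite-dimensional Lie algebra.

Their recurrent behavior is organized by the control sets, and the general theory deals with those that have nonempty interior. Uniqueness and topological properties were obtained in \cite{DS16,ADZ} when the reachable set of the identity is open, and recently in \cite{DS26} when some reachable set is open. On a nilpotent group, Da Silva and Rojas \cite{DR} proved that the Lie algebra rank condition (LARC) yields a control set with nonempty interior if the derivation $\DC$ of the drift is invertible. See \cite{DS25} for solvable groups and \cite{DJ} for controllability on Heisenberg groups.

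When $\DC$ is singular, such a control set need not exist. We then say that the system is \emph{collapsed}. Da Silva, Duman and Rojas \cite{DDR} examined all singular one-input systems with the LARC on the three-dimensional Heisenberg group. They found two collapsed cases and exhibited in each a function that is monotone along trajectories. They concluded that the control sets are then single points, and pointed to nilpotent groups of higher dimension as the next step. Their work suggests three questions. Is a collapse caused by a monotone function? Must it be drastic? What are the pieces? We give the following answers, all under the LARC and for compact convex control ranges with $0$ in the interior.

Let $G$ be simply connected and nilpotent, of any step, and let $\fg^0$ be the sum of the generalized eigenspaces of $\DC$ for the eigenvalues on the imaginary axis. Theorem \ref{main} assumes a condition (S), which holds if $\DC|_{\fg^0}$ is semisimple or $\fg^0$ is abelian. It shows that a collapsed system has a locally Lipschitz monotone function on all of $G$, attached to a covector $\lambda$ whose coadjoint orbit has dimension $2r>0$. Moreover, in Hausdorff dimension,
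$$\dim\Bigl(\,\bigcup_{\CC}\CC\Bigr)\leq \dim G-r\qquad\mbox{and}\qquad \dim\CC\leq \dim G-r-1$$
for the control sets $\CC$. Thus, under (S), either some control set has interior points or all of them together have measure zero. Both bounds are attained for every $r$.

In step two, assuming that $\DC$ vanishes on $[\fg,\fg]$ but not assuming (S), Theorem \ref{twostep} determines all control sets lying over the main control set of the abelianized system. They are central translates of one set, and that set projects onto a convex set. For collapsed one-input systems on the Heisenberg group of dimension $2n+1$, Theorem \ref{heis} lists every control set in terms of the real zeros and poles of one rational function. In dimension three it confirms one collapsed case of \cite{DDR} and corrects the other, where the control sets are lines.

Without (S) the dimension bounds fail, and the control sets can even foliate $G$ by hypersurfaces. However, Theorem \ref{general} shows that on any connected Lie group the union of the control sets of a collapsed system is nowhere dense, except possibly for one scaling of the control range.

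Several ideas come from elsewhere. Our monotone functions are storage functions in the sense of Willems \cite{W72}, and they play the role of subsolutions in Aubry--Mather and weak KAM theory \cite{Mather,Fathi}. The passage from a two-point inequality to a Lipschitz graph is Minty's device \cite{Minty}, as used in optimal transport by McCann, Pass and Warren \cite{MPW}. The frequency test for the sign of a quadratic functional is classical \cite{W71,Yak}; see \cite{Brockett} for controllability with quadratic drift. Theorem \ref{general} adapts the recurrence argument of Lobry and Bonnard \cite{Lobry,Bonnard}. The new contributions are the inequality (\ref{key}) for points of control sets, the dimension bounds that follow from it, and the description of the control sets with empty interior.

\section{Preliminaries}

\subsection{Control-affine systems and control sets}

Let $\Omega\subset\R^m$ be compact and convex with $0\in\inner\Omega$. Consider a smooth system
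$$\dot x=f_0(x)+\sum_{j=1}^m u_j(t)f_j(x),\qquad \mathbf u\in\UC,$$
on a manifold $M$, whose solutions $\phi(t,x,\mathbf u)$ exist for all $t\in\R$. As in \cite{CK}, $\UC$ is the set of measurable functions $\R\to\Omega$. It is compact and metrizable in the weak-$*$ topology, and $\phi$ is continuous. The positive and negative orbits of $x$ are denoted by $\OC^\pm(x)$, and $\OC^+_{\leq t}(x)$ is the set reachable in time at most $t$. The LARC means that the Lie algebra generated by $f_0,\dots,f_m$ spans every tangent space.

\begin{definition}\label{cs}
A control set is a nonempty set $\CC\subset M$ that is maximal among the sets with the following two properties:
\begin{itemize}
\item[(1)] from every $x\in\CC$ starts a trajectory that stays in $\CC$ for all $t\geq0$;
\item[(2)] $\CC\subset\overline{\OC^+(x)}$ for every $x\in\CC$.
\end{itemize}
The system is collapsed if all its control sets have empty interior.
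\end{definition}

We use the following facts from \cite{CK}. Distinct control sets are disjoint. A nonempty set with properties (1) and (2) lies in a control set, and so does a nonempty open set with property (2). Under the LARC, $\inner\OC^+_{\leq t}(x)$ is dense in $\OC^+_{\leq t}(x)$ for $t>0$, and a point with $x\in\inner\OC^+(x)$ is interior to a control set.

A continuous function is called \emph{monotone} if it is nondecreasing along all trajectories. By (2), it is constant on every control set.

\begin{lemma}\label{rec}
Let $x$ belong to a control set $\CC$. There are $t_k\to\infty$ and $\mathbf u_k\in\UC$ with $\phi(t_k,x,\mathbf u_k)\to x$. There is also $\mathbf u\in\UC$ such that $\phi(t,x,\mathbf u)$ lies in $\CC$ for $t\geq0$ and in $\overline{\OC^+(x)}$ for $t\leq0$.
\end{lemma}

\begin{proof}
Stay in $\CC$ for time $k$, then return to within distance $1/k$ of $x$. This gives $t_k$ and $\mathbf u_k$. For $t\leq0$, let $\mathbf u$ be a limit point of $\mathbf u_k(t_k+\cdot)$. Then $\phi(t,x,\mathbf u)$ is a limit point of $\phi(t_k+t,x,\mathbf u_k)\in\OC^+(x)$. For $t\geq0$, use property (1).
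\end{proof}

\subsection{Linear systems on vector spaces}\label{linear}

Let $\Sigma_V:\ \dot v=Av+Bu$ be a system on a Euclidean space $V$ that satisfies the Kalman rank condition. Split $V=V^+\oplus V^0\oplus V^-$ according to the sign of the real parts of the eigenvalues of $A$. The orbits $\OC_V^\pm(0)$ are open and convex, and $\OC_V^\pm(0)$ is the sum of $V^\pm\oplus V^0$ and a bounded subset of $V^\mp$ (see \cite[Section 3.6]{Sontag}). The only control set with nonempty interior is the \emph{main control set}
$$\CC_V=\overline{\OC_V^+(0)}\cap\OC_V^-(0).$$
A \emph{solution} $(v,u)$ of $\Sigma_V$ may have any bounded measurable control. It is \emph{admissible} if $u$ takes values in $\Omega$. A \emph{loop} is a solution on an interval $[0,T]$ with $v(0)=v(T)=0$. We need the Kalman--Yakubovich--Popov lemma in the following form \cite{W71,Yak}.

\begin{proposition}\label{KYP}
For a real quadratic form $q$ on $V\times\R^m$, the following are equivalent:
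\begin{itemize}
\item[(1)] $\int_0^Tq(v,u)\,dt\geq0$ for every loop;
\item[(2)] the Hermitian extension of $q$ is nonnegative at $((i\tau-A)^{-1}B\xi,\xi)$ for all $\xi\in\mathbb C^m$ and all $\tau\in\R$ such that $i\tau$ is not an eigenvalue of $A$;
\item[(3)] there is a quadratic form $P$ on $V$ with $q(v,u)\geq dP_v(Av+Bu)$ for all $(v,u)$.
\end{itemize}
\end{proposition}

The next lemma says that a motion with zero output can be switched on and off at almost no cost. The last step of its proof is a version of null controllability with vanishing energy \cite{PZ}.

\begin{lemma}\label{cutoff}
Let $C$ be a linear map from $V$ to a Euclidean space. Let $(v,u)$ be an admissible solution on $\R$ such that $v$ grows at most polynomially and $Cv\equiv0$. For every $\varepsilon>0$ there is a compactly supported solution $(\tilde v,\tilde u)$ with
$$\tilde v(0)=v(0),\qquad \operatorname{dist}(\tilde u(t),\Omega)\leq\varepsilon\ \mbox{ for all }t,\qquad \int_\R|C\tilde v|^2dt\leq\varepsilon.$$
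\end{lemma}

\begin{proof}
We construct the solution for $t\geq0$. The other half is obtained by reversing time. Let $U$ be the largest $A$-invariant subspace of $V^0\cap\ker C$.

The components $v^\pm(t)$ are bounded, because $u$ is bounded and $v$ grows polynomially on $\R$. Since $Cv(t+s)=0$, variation of constants shows that $C\rme^{sA}v^0(t)$ is bounded for $t\in\R$ and $s\in[0,1]$. The linear map $w\mapsto (C\rme^{sA}w)_{s\in[0,1]}$ on $V^0$ has kernel $U$. Hence $v=v_1+v_2$, with $v_1$ bounded and $v_2(t)\in U$.

By the Kalman condition there are bounded matrix functions $E,K$ on $[0,1]$ with $\dot E=AE+BK$, $E(0)=I$ and $E(1)=0$. Extend them by zero. For any $h\in L^2$, the convolution $y=E*h$ satisfies $\dot y=Ay+B(K*h)+h$.

For $t\geq0$ put $\chi(t)=\max(1-t/T,0)$ and $h_i=\dot\chi v_i$, and let $h_i=0$ for $t<0$. Then
$$y=\chi v-E*h_1-\int_0^t\rme^{(t-s)A}h_2(s)\,ds$$
is a solution with control $\chi u-K*h_1$, and $y(0)=v(0)$. The control is within $O(1/T)$ of $\Omega$, and $Cy=O(1/T)$. Therefore $\int_0^{T+1}|Cy|^2dt=O(1/T)$. Moreover, $w_0:=y(T+1)\in U$.

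Fix a large $T$. It remains to steer $w_0$ to $0$. The eigenvalues of $A|_U$ are imaginary, so the least eigenvalue of the Gramian $\int_0^{T'}\rme^{-tA|_U}(\rme^{-tA|_U})^*dt$ tends to infinity with $T'$. Hence there is $h:[0,T']\to U$, of arbitrarily small $L^2$ norm, such that the solution of $\dot w=Aw+h$, $w(0)=w_0$, vanishes at $T'$. Extend $w$ and $h$ by zero. Then $w-E*h$ is a solution with control $-K*h$ that goes from $w_0$ to $0$ in time $T'+1$. The supremum of this control and the $L^2$ norm of $C(w-E*h)=-CE*h$ are $O(\|h\|_{L^2})$.
\end{proof}

\section{Linear control systems and nilpotent groups}

Let $G$ be a connected Lie group with Lie algebra $\fg$. A vector field $\XC$ is \emph{linear} if its flow $\varphi_t$ consists of automorphisms. Then $\varphi_t(\exp Y)=\exp(\rme^{t\DC}Y)$ for a derivation $\DC$ of $\fg$.

\begin{definition}
A linear control system on $G$ is a system
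$$\Sigma_G:\qquad \dot g=\XC(g)+\sum_{j=1}^mu_j(t)Z_j(g),\qquad\mathbf u\in\UC,$$
with $\XC$ linear and $Z_1,\dots,Z_m$ left-invariant. It is singular if $\det\DC=0$.
\end{definition}

The LARC holds if and only if no proper $\DC$-invariant subalgebra contains all the $Z_j$. The solutions are complete and satisfy
\begin{equation}\label{equiv}
\phi(t,hg,\mathbf u)=\varphi_t(h)\,\phi(t,g,\mathbf u).
\end{equation}
Let $\AC_t$ be the set reachable from $e$ in time $t$. The set reachable from $g$ in time $t$ is then $\varphi_t(g)\AC_t$. Since $e$ is an equilibrium,
\begin{equation}\label{concat}
\AC_s\subset\AC_t\quad(0\leq s\leq t),\qquad \AC_{s+t}=\varphi_t(\AC_s)\AC_t .
\end{equation}
Put $\AC^\circ=\bigcup_{t>0}\inner\AC_t$. Under the LARC this open set is dense in $\OC^+(e)$. By (\ref{concat}), $\varphi_t(\AC^\circ)\subset\AC^\circ$ for $t\geq0$.

\subsection{LCSs on nilpotent groups}

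Until Section \ref{gen}, $G$ is simply connected and nilpotent, and the LARC is assumed. Split $\fg=\fg^+\oplus\fg^0\oplus\fg^-$ according to the sign of the real parts of the eigenvalues of $\DC$. The summands are subalgebras, and $\fg^0$ normalizes $\fg^\pm$. Let $G^+,G^0,G^-$ be the corresponding subgroups. Multiplication $G^+\times G^0\times G^-\to G$ is a diffeomorphism (see \cite{DS16,DS26}), and we write $g=g^+g^0g^-$. This factorization commutes with $\varphi_t$. For $p\in G^+G^0$ and $q\in G^0G^-$,
\begin{equation}\label{middle}
(pgq)^0=p^0g^0q^0,\qquad (gq)^+=g^+ .
\end{equation}

\begin{lemma}\label{bounded}
Let $\BC=\bigcup_{t\geq0}\varphi_{-t}(\AC_t)$. The set $\{b^+:b\in\BC\}$ is bounded.
\end{lemma}

\begin{proof}
By (\ref{concat}), the compact sets $\BC_t=\varphi_{-t}(\AC_t)$ satisfy $\BC_{s+t}=\BC_s\varphi_{-s}(\BC_t)$, so they increase with $t$. By (\ref{middle}), the points $b^+$ are those obtained from $e$ by composing the maps
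$$T_c:G^+\to G^+,\qquad T_c(h)=(c\,\varphi_{-1}(h))^+,\qquad c\in\BC_1 .$$
We argue by induction on $\dim G$. Let $\fz$ be the center of $\fg$, and write $\fg^+=\mathfrak m\oplus(\fz\cap\fg^+)$ and $\log b^+=X+Y$ accordingly. The induction hypothesis, applied to $G/\exp\fz$, shows that $X$ is bounded. Since $T_c(\exp(X+Y))=T_c(\exp X)\exp(\rme^{-\DC}Y)$, each step replaces $Y$ by $\rme^{-\DC}Y+O(1)$. The spectral radius of $\rme^{-\DC}$ on $\fg^+$ is less than $1$, so $Y$ is bounded too.
\end{proof}

\begin{lemma}\label{closing}
Let $\fri$ be a $\DC$-invariant ideal of $\fg^0$ with $\fri\subset\DC\fg^0$. If some $a\in\AC^\circ$ has $a^0\in\exp\fri$, then $\Sigma_G$ is not collapsed.
\end{lemma}

\begin{proof}
Let $a\in\inner\AC_s$, and put $x=a^-\varphi_{-t}(a^+)^{-1}$. As $t\to\infty$,
$$\varphi_t(x)^{-1}a^0x=a^+\varphi_t(a^-)^{-1}a^0a^-\varphi_{-t}(a^+)^{-1}\longrightarrow a .$$
So $a^0x\in\varphi_t(x)\inner\AC_t$ for all large $t$. Fix such a $t$ for which $\int_0^t\rme^{\sigma\DC}d\sigma$ is invertible; this excludes only a discrete set. Then $(\rme^{t\DC}-1)\fg^0=\DC\fg^0$.

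We claim that $\varphi_t(k)a^0=k$ for some $k\in G^0$. We use induction on $\dim\fri$, the case $\fri=0$ being trivial. If $\fri\neq0$, its intersection $\fz$ with the center of $\fg^0$ is nonzero and $\DC$-invariant. The claim for $G^0/\exp\fz$ gives $k_1\in G^0$ and $X\in\fz$ with $\varphi_t(k_1)a^0=\exp(X)k_1$. Choose $Y\in\fg^0$ with $\rme^{t\DC}Y=Y-X$. Since $X$ is central in $\fg^0$, the element $k=\exp(Y)k_1$ satisfies the claim.

It follows that $kx=\varphi_t(k)a^0x\in\varphi_t(kx)\inner\AC_t\subset\inner\OC^+(kx)$. Hence $kx$ is interior to a control set.
\end{proof}

\begin{definition}
The derivation $\DC$ satisfies condition (S) if $\fg^0$ has a $\DC$-invariant ideal $\fri\subset\DC\fg^0$ such that $\DC$ is semisimple on $\fg^0/\fri$.
\end{definition}

Taking $\fri=0$, we see that (S) holds if $\DC|_{\fg^0}$ is semisimple. Taking $\fri=\DC\fg^0$, it holds if $\fg^0$ is abelian and if $\DC$ is invertible. It places no restriction on $\fg^\pm$ or on the step of $G$.

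Finally, put
$$\fc=\{\lambda\in\fg^*:\ \lambda\circ\DC=0,\ \lambda([\fg^0,\fg^0])=0\},\qquad f_\lambda(g)=\lambda(\log g^0)\quad(\lambda\in\fc).$$
The function $f_\lambda$ is smooth, and it is a homomorphism on $G^0$. By (\ref{middle}), for $p\in G^+G^0$ and $q\in G^0G^-$,
\begin{equation}\label{fprop}
f_\lambda\circ\varphi_t=f_\lambda,\qquad f_\lambda(pgq)=f_\lambda(p)+f_\lambda(g)+f_\lambda(q).
\end{equation}
Every $\lambda\in\fc$ vanishes on $\fg^\pm\subset\DC\fg$. So, for the skew form $\lambda([\cdot,\cdot])$, the subalgebra $\fg^0$ lies in the radical and $\fg^\pm$ are isotropic. The rank of this form is the dimension of the coadjoint orbit of $\lambda$. It therefore equals $2r$, where $r$ is the rank of the pairing $\lambda([\cdot,\cdot]):\fg^+\times\fg^-\to\R$.

\section{The control sets of collapsed systems}

\subsection{The case where condition (S) holds}

We say that $X\subset G$ has \emph{Lipschitz codimension at least $r$} if every point of $G$ has a chart in which $X$ is contained in the graph of a Lipschitz map $\R^{\dim G-r}\to\R^r$. The Hausdorff dimension of $X$ is then at most $\dim G-r$.

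\begin{theorem}\label{main}
Let $\Sigma_G$ be an LCS on a simply connected nilpotent group, satisfying the LARC and (S). Then $\Sigma_G$ is collapsed if and only if there is a nonzero $\lambda\in\fc$ with $f_\lambda\geq0$ on $\OC^+(e)$. For any such $\lambda$, the dimension $2r$ of its coadjoint orbit is positive, and the following hold.
\begin{itemize}
\item[(1)] The function $F(g)=\inf\{f_\lambda(y):y\in\OC^+(g)\}$ is finite, locally Lipschitz and monotone. It satisfies $F(pg)=f_\lambda(p)+F(g)$ for $p\in G^+G^0$.
\item[(2)] The closure $\RC$ of the union of all control sets has Lipschitz codimension at least $r$.
\item[(3)] Every control set has Lipschitz codimension at least $r+1$.
\item[(4)] If $\DC|_{\fg^0}$ is semisimple, there is a continuum of control sets.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: A collapsed system has such a covector.} Let $\fri$ be as in (S), and put $N=G^0/\exp\fri$. Let $\pi:G\to N$ send $g$ to the class of $g^0$. This is a submersion, and $\pi\circ\varphi_t=\psi_t\circ\pi$ for the induced flow $\psi_t$ on $N$. By (S), the closure $\mathbb T$ of $\{\psi_t:t\geq0\}$ is a compact group of automorphisms of $N$. In particular, $\psi_{t_k}\to\mathrm{id}$ for some $t_k\to\infty$.

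We show that the nonempty open set $\Gamma=\pi(\AC^\circ)$ is a semigroup. Let $a,b\in\inner\AC_s$. Since $\pi$ is a submersion, there are $a_k\to a$ with $\psi_{t_k}(\pi(a_k))=\pi(a)$. Also $b_k=\varphi_{t_k}(a_k^-)^{-1}b\to b$. For large $k$, both $a_k$ and $b_k$ lie in $\inner\AC_s$, and (\ref{concat}) gives
$$\varphi_{t_k}(a_k^+a_k^0)\,b=\varphi_{t_k}(a_k)\,b_k\in\AC^\circ .$$
By (\ref{middle}), the image of this point under $\pi$ is $\pi(a)\pi(b)$.

By Lemma \ref{closing}, $\Gamma$ does not contain the identity. We now use a theorem of Hilgert, Hofmann and Lawson \cite{HHL}: a proper subsemigroup with nonempty interior of a connected nilpotent Lie group lies in $\{\chi\geq0\}$ for some nonzero continuous homomorphism $\chi$ to $\R$. As $\Gamma$ is open, $\chi>0$ on $\Gamma$. As $\psi_t(\Gamma)\subset\Gamma$ for $t\geq0$, we have $\chi\circ\psi\geq0$ on $\Gamma$ for all $\psi\in\mathbb T$. The average of $\chi\circ\psi$ over $\mathbb T$ is thus an invariant homomorphism that is positive on $\Gamma$. Pull its differential back to $\fg^0$ and extend it by zero on $\fg^\pm$. The result is a nonzero $\lambda\in\fc$ with $f_\lambda>0$ on $\AC^\circ$. By density, $f_\lambda\geq0$ on $\OC^+(e)$.

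From now on, $\lambda$ is any nonzero element of $\fc$ such that $f=f_\lambda$ is nonnegative on $\OC^+(e)$. The converse implication in the theorem will follow from (3).

\emph{Step 2: $r>0$.} If $r=0$, then $\lambda$ vanishes on $[\fg,\fg]$. Hence $f=\lambda\circ\log$, and its derivative along trajectories is $\sum_ju_j\lambda(Z_j)$. Since $0\in\inner\Omega$, the sign condition forces $\lambda(Z_j)=0$ for all $j$. Then $\ker\lambda$ is a proper $\DC$-invariant subalgebra containing the $Z_j$, which contradicts the LARC.

\emph{Step 3: The monotone function.} For $a\in\AC_t$ and $b=\varphi_{-t}(a)$, formula (\ref{fprop}) gives $f(\varphi_t(g)a)=f(gb)=f(gb^+)+f(b)$, and $f(b)=f(a)\geq0$. Hence
$$F(g)=\inf_{b\in\BC}\bigl(f(gb^+)+f(b)\bigr).$$
By Lemma \ref{bounded}, on a compact set these functions of $g$ have a common lower bound and a common Lipschitz constant. So $F$ is finite and locally Lipschitz. It is monotone because positive orbits shrink along trajectories. The formula for $F(pg)$ follows from (\ref{fprop}). This proves (1).

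\emph{Step 4: A two-point inequality.} We claim that
\begin{equation}\label{key}
F(y)\leq F(x)+f(yx^{-1})\qquad\mbox{for all }x\in\RC,\ y\in G .
\end{equation}
By continuity, we may assume that $x$ lies in a control set. Take $t_k\to\infty$ and $x_k=\phi(t_k,x,\mathbf u_k)\to x$ from Lemma \ref{rec}, and apply the same controls to $y$. With $h=yx^{-1}$, formula (\ref{equiv}) gives $\phi(t_k,y,\mathbf u_k)=\varphi_{t_k}(h)x_k$. By (1),
$$F(y)\leq F\bigl(\varphi_{t_k}(h^+h^0)\,\varphi_{t_k}(h^-)x_k\bigr)=f(h)+F\bigl(\varphi_{t_k}(h^-)x_k\bigr).$$
Since $\varphi_{t_k}(h^-)\to e$, the last term tends to $F(x)$. This proves (\ref{key}).

Let $Q(H)=\lambda([H^+,H^-])$, where $H^\pm$ are the components of $H\in\fg$ in $\fg^\pm$. This quadratic form has signature $(r,r)$, and $\fg^0$ lies in its radical. Write $\exp H=\exp X^+\exp X^0\exp X^-$, so that $X^\pm=H^\pm+O(|H|^2)$. As $\lambda$ vanishes on $\fg^\pm$, the Baker--Campbell--Hausdorff formula gives $\lambda(H)=\lambda(X^0)+\frac12\lambda([X^+,X^-])+O(|H|^3)$. That is,
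\begin{equation}\label{taylor}
f(\exp H)=\lambda(H)-\tfrac12Q(H)+O(|H|^3).
\end{equation}
Let $x,y\in\RC$, with $H=\log(yx^{-1})$ of norm at most $1$. Adding (\ref{key}) to the same inequality with $x$ and $y$ exchanged gives $f(\exp H)+f(\exp(-H))\geq0$. Hence, for a constant $c_1$,
\begin{equation}\label{cone1}
Q(H)\leq c_1|H|^3 .
\end{equation}
If $x$ and $y$ lie in the same control set, then $F(x)=F(y)$, and (\ref{key}) gives $f(\exp(\pm H))\geq0$ for both signs. By (\ref{taylor}), $\lambda(H)=O(|H|^2)$, so in this case
\begin{equation}\label{cone2}
Q(H)+\lambda(H)^2\leq c_2|H|^3 .
\end{equation}

\emph{Step 5: The Lipschitz graphs.} Choose $E\subset\fg^+\oplus\fg^-$ of dimension $r$ on which $Q$ is positive definite. Choose $\delta>0$ so small that the closed cone $\{H:Q(H)\leq\delta|H|^2\}$ meets $E$ only at $0$. On this cone, $|H|\leq L\operatorname{dist}(H,E)$ for some constant $L$.

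Near $g_0\in G$ use the chart $X\mapsto\exp(X)g_0$. If $x,y\in\RC$ have coordinates $X,Y$, then
$$\log(yx^{-1})=Y-X+O\bigl((|X|+|Y|)\,|Y-X|\bigr).$$
If the chart is small enough, (\ref{cone1}) shows that $Y-X$ lies in the cone. So the projection along $E$ onto a complement is injective on this part of $\RC$, with Lipschitz inverse. This part of $\RC$ is therefore the graph of a Lipschitz map with values in $E$, and such a map extends to the whole complement. This proves (2).

For (3), choose $X_0\in\fg^0$ with $\lambda(X_0)\neq0$. The form $Q+\lambda^2$ is positive definite on $E\oplus\R X_0$. Repeat the argument with (\ref{cone2}) in place of (\ref{cone1}).

Finally, if $\DC|_{\fg^0}$ is semisimple, then $\fg=\ker\DC\oplus\DC\fg$ and we can take $X_0\in\ker\DC$. The points $\exp(sX_0)$, $s\in\R$, are equilibria, so each lies in a control set. By (1), $F$ takes distinct values at these points. This proves (4).
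\end{proof}

\begin{remark}\label{half}
The number $\dim G-r$ is the dimension of a polarization of $\lambda$ in Kirillov's theory. On the Heisenberg group $\HB_n$ of dimension $2n+1$, all coadjoint orbits of positive dimension have $r=n$. So, under (S), the control sets of a collapsed system on $\HB_n$ have dimension at most $n$.
\end{remark}

\begin{example}\label{sharp}
\emph{Both bounds are attained for every $r$.} Let $G=\R^r\times\R\times\R^r\times\R$ with the product
$$(x,a,b,z)(x',a',b',z')=(x+x',\ a+a',\ b+b'+a'x,\ z+z'+2\langle b',x\rangle+a'|x|^2).$$
This group has step three and dimension $2r+2$. For $r=1$ it is the Engel group. For $\mu\in\R$ and controls $(w,u)\in[-1,1]^{r+1}$, consider
\begin{equation}\label{engel}
\dot x=-\mu x+w,\qquad \dot a=2\mu a+u,\qquad \dot b=\mu b+(1+u)x,\qquad \dot z=(1+u)|x|^2 .
\end{equation}
The control fields are left-invariant and generate $\fg$. The drift is linear, being the sum of the generators of the automorphisms $(\rme^{-\mu t}x,\rme^{2\mu t}a,\rme^{\mu t}b,z)$ and $(x,a,b+tx,z+t|x|^2)$. The coordinate $z$ is monotone, so the system is collapsed.

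Let $\mu=1$. Then $\fg^0$ is the one-dimensional center and (S) holds. The space $\fc$ is spanned by $dz$, whose orbit has dimension $2r$. The set $\{b=0,\ z=c\}$ is preserved by two kinds of motion:
\begin{itemize}
\item[(a)] With $u=-1$, a small $x$ can be steered to or from $0$ in a short time, during which $a$ changes little.
\item[(b)] With $x=0$ and $w=0$, the coordinate $a$ can be steered freely in $(-\frac12,\frac12)$.
\end{itemize}
Hence the points $(x,a,0,c)$ with $(x,a)$ small are mutually reachable and lie in one control set. They form a submanifold of codimension $r+1$. As $c$ varies, they fill a submanifold of codimension $r$.
\end{example}

\subsection{The case of step two with $\DC[\fg,\fg]=0$}

Let $G$ have step two. Put $W=[\fg,\fg]$, choose a complement $V$, and let $\omega:V\times V\to W$ be the bracket. We assume that $\DC W=0$, but we do not assume (S). Write $\DC(v,z)=(Av,\eta v)$ and $\sum_ju_jZ_j=(Bu,\alpha u)$. In exponential coordinates the system is
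$$\dot v=Av+Bu,\qquad \dot z=\eta v+\alpha u+\tfrac12\omega(v,Bu).$$
The first equation is a system $\Sigma_V$ as in Section \ref{linear}, by the LARC. Translations by $W$ map trajectories to trajectories. For $\lambda\in\fg^*$, define a rational $m\times m$ matrix function $\Pi_\lambda$ by
$$\xi^*\Pi_\lambda(\tau)\xi=\lambda\bigl(\omega((i\tau-A)^{-1}B\xi,\ B\bar\xi)\bigr).$$
It is Hermitian for real $\tau$, because $\omega(Av,v')+\omega(v,Av')=0$. Consider the convex cone
$$\Lambda=\{\lambda\in\fg^*:\ \lambda\circ\DC=0,\ \ \lambda(Z_j)=0\mbox{ for all }j,\ \ \Pi_\lambda\geq0\mbox{ on $\R$ off its poles}\}.$$
Let $\lambda_1,\dots,\lambda_k\in\Lambda$ be a basis of its span. Their restrictions to $W$ are independent. Indeed, if a nonzero combination vanished on $W$, its kernel would contradict the LARC.

The derivative of $\lambda_i(v,z)$ along trajectories is $\frac12\lambda_i(\omega(v,Bu))$. Let $P_i$ be given by Proposition \ref{KYP} for this quadratic form, and put $F_i(v,z)=\lambda_i(v,z)-P_i(v)$. The derivative of $F_i$ is affine in $u$ and nonnegative for all $u\in\R^m$, so it does not depend on $u$. Thus there are linear maps $C_i$ such that, along all trajectories,
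\begin{equation}\label{Fi}
\frac{d}{dt}F_i(v,z)=|C_iv|^2 .
\end{equation}
Each $C_i$ is nonzero, since positive orbits have interior points. Put $C=(C_1,\dots,C_k)$ and $F=(F_1,\dots,F_k)$. Let $\KC$ be the union of the admissible trajectories of $\Sigma_V$ that stay in $\CC_V\cap\ker C$ for all $t\in\R$. It is a convex set containing $0$.

\begin{theorem}\label{twostep}
Let $\Sigma_G$ be an LCS with the LARC on a simply connected group of step two, with $\DC[\fg,\fg]=0$.
\begin{itemize}
\item[(1)] If $(v_0,z_0)$ lies in a control set, then $v_0=v(0)$ for an admissible solution of $\Sigma_V$ on $\R$ that grows at most polynomially and satisfies $Cv\equiv0$.
\item[(2)] The control sets that meet $\CC_V\times W$ are exactly the sets
$$\CC_c=\{(v,z):\ v\in\KC,\ F(v,z)=c\},\qquad c\in\R^k .$$
\item[(3)] The system is collapsed if and only if $k\geq1$. For $k=0$, the set in (2) is $\CC_V\times W$.
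\end{itemize}
\end{theorem}

\begin{proof}
(1) Let $g=(v_0,z_0)$ lie in a control set $\CC$, and let $(v(t),z(t))$ be the trajectory through $g$ given by Lemma \ref{rec}. Each $F_i$ is constant on it for $t\geq0$. For $t\leq0$, we have $F_i\leq F_i(g)$ by monotonicity, and $F_i\geq F_i(g)$ because the trajectory lies in $\overline{\OC^+(g)}$. So $Cv\equiv0$ by (\ref{Fi}).

The component $v^-$ is bounded on $\overline{\OC^+(g)}$. The component $v^+$ is bounded on the set of points from which a fixed bounded neighborhood of $g$ can be reached. The trajectory lies in both sets. The component $v^0(t)$ grows at most polynomially because the control is bounded. This proves (1).

(2) Suppose that $\CC$ meets $\CC_V\times W$. Its projection has properties (1) and (2) of Definition \ref{cs}, so it lies in $\CC_V$. The curve $v(t)$ above then lies in $\CC_V$ for $t\geq0$. It also does for $t\leq0$, since $v(t)\in\overline{\OC_V^+(v_0)}\cap\OC_V^-(v_0)$. Hence $\CC\subset\CC_c$ for some $c$.

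Each $\CC_c$ has property (1) of Definition \ref{cs}, by the definition of $\KC$ and (\ref{Fi}). It remains to prove property (2), which we do in three steps.

(a) \emph{Loops.} A loop of $\Sigma_V$ changes $z$ by $\ell+q$, where
$$\ell=\int_0^T(\eta v+\alpha u)\,dt,\qquad q=\frac12\int_0^T\omega(v,Bu)\,dt .$$
Let $J\subset W$ be the closure of the set of these changes over all admissible loops. It is an additive semigroup. Multiplying any loop by a small $s$ gives $s\ell+s^2q\in J$. Repeating this $j$ times with $s=\sigma/j$ and letting $j\to\infty$ gives $\sigma\ell\in J$ for all $\sigma\in\R$. Then $s^2q\in J$ for small $s$, and so $\sigma q\in J$ for $\sigma\geq0$. Thus $J$ is the closed convex cone generated by all the vectors $\pm\ell$ and $q$.

Let $\nu\in W^*$ be nonnegative on $J$. Then $\nu(\ell)=0$ for every loop. So, for solutions starting at $0$, the integral $\int_0^T\nu(\eta v+\alpha u)\,dt$ is a linear function $p(v(T))$ of the endpoint. (Two such solutions can be given the same duration by first waiting at $0$.) Differentiating gives $\nu\eta=pA$ and $\nu\alpha=pB$. Hence $\lambda(v,z)=\nu(z)-p(v)$ vanishes on $\DC\fg$ and on the $Z_j$. Since $\nu(q)\geq0$ for every loop, Proposition \ref{KYP} gives $\lambda\in\Lambda$. By the bipolar theorem,
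\begin{equation}\label{lineality}
\{z\in W:\ \lambda_1(z)=\dots=\lambda_k(z)=0\}\subset J .
\end{equation}

(b) \emph{Going to and from the origin.} Call $\int|Cv|^2dt$ the cost of a solution. Let $v_0\in\KC$ and $0<\theta<1$. Trajectories in $\CC_V$ grow at most polynomially, so Lemma \ref{cutoff} gives a solution $(\tilde v,\tilde u)$ through $v_0$. For small $\varepsilon$, the solution $\theta\tilde v$ is admissible. Its negative half steers $0$ to $\theta v_0$ at cost at most $\varepsilon$.

Since $\OC_V^-(0)$ is open, there are $\kappa<1$ and a solution $y$ from $v_0$ to $0$ with control in $\kappa\Omega$. Extend it by zero. For $t\geq0$, the solution $\theta\tilde v+(1-\theta)y$ steers $v_0$ to $0$. Its control is within $\varepsilon$ of $(\theta+(1-\theta)\kappa)\Omega$, so it is admissible for small $\varepsilon$. Its cost is at most $2\varepsilon+2(1-\theta)^2\int|Cy|^2dt$. This is as small as we wish if we choose first $\theta$ and then $\varepsilon$.

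(c) \emph{Concatenation.} Let $(v,z),(v',z')\in\CC_c$. By (b), steer $(v,z)$ to a point $(0,z_1)$ at small cost. By (b) and a translation, there is also a point $(0,z_2)$ that can be steered to $(\theta v',z')$ at small cost. By (\ref{Fi}), the numbers $\lambda_i(z_2-z_1)$ tend to zero as the costs tend to zero and $\theta\to1$. By (\ref{lineality}), an admissible loop then takes $(0,z_1)$ to $(0,z_2+\zeta)$ with $\zeta$ small. The concatenated trajectory ends at $(\theta v',z'+\zeta)$. Hence $(v',z')\in\overline{\OC^+(v,z)}$.

(3) If $k\geq1$, every control set lies in a level set of $F_1$, which has empty interior. If $k=0$, then $\ker C=V$, and $\KC=\CC_V$ by Lemma \ref{rec} applied to $\Sigma_V$.
\end{proof}

\subsection{The case of one input on a Heisenberg group}

Let $G=\HB_n$, with Lie algebra $\fh_n$. Now $W=\R$, and $\omega$ is a symplectic form on $V=\R^{2n}$. Let $\DC$ be any derivation, inducing $A$ on $V$. Let there be one control field $Z$, with component $B\in V$, and let $\Omega=[u_*,u^*]$. Put
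$$\Pi(\tau)=\omega((i\tau-A)^{-1}B,\ B).$$
Let $\ZC$ be the set of real zeros of $\Pi$, and let $l_\tau$ be the order of a real pole $\tau$.

\begin{theorem}\label{heis}
A one-input LCS with the LARC on $\HB_n$ is collapsed if and only if $\DC\fh_n+\R Z\neq\fh_n$ and the function $\Pi$, which is then real on $\R$, does not change sign.

In that case, $\DC$ vanishes on the center, $k=1$, and every $l_\tau$ is even. Put
$$U=V\cap\bigoplus_{\tau\ \mathrm{real\ pole}}\ker(A-i\tau)^{l_\tau/2},$$
$$\Delta=\Bigl\{\sum_{\tau\in\ZC}a_\tau(i\tau-A)^{-1}B:\ \ a_\tau\in\mathbb C,\ \ \sum_{\tau\in\ZC}a_\tau\rme^{i\tau t}\in\Omega\ \mbox{ for all }t\in\R\Bigr\}.$$
Then $\Delta$ is compact and convex, and
$$\dim(U+\Delta)=\#\ZC+\frac12\sum_\tau l_\tau .$$
All the control sets are given as follows, with $c$ ranging over $\R$.
\begin{itemize}
\item[(1)] If $0\notin\ZC$, or if $A$ has no real eigenvalue, they are the sets $\{v\in U+\Delta,\ F=c\}$.
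\item[(2)] Otherwise, let $L=U-\{u_*,u^*\}A^{-1}B$. They are the sets $\{v\in(U+\Delta)\setminus L,\ F=c\}$, and the sets $\{v\in\mathcal T-\bar uA^{-1}B,\ F=c\}$. Here $\bar u\in\{u_*,u^*\}$, and $\mathcal T$ is the closure of a bounded orbit of $\rme^{tA}$ in $U$, hence a point or a torus.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $\DC$ is nonzero on the center. Then $\fg^0$ meets the center trivially, so it is abelian. Every $\lambda\in\fc$ vanishes on the center, so it has $r=0$. By Theorem \ref{main}, the system is not collapsed. Also $\DC\fh_n+\R Z=\fh_n$ by the LARC, since this subspace is a $\DC$-invariant ideal. If $\DC$ vanishes on the center, the first assertion is Theorem \ref{twostep}(3).

Assume now that the system is collapsed. We determine the admissible solutions on $\R$ of polynomial growth with $Cv\equiv0$. Let $p$ be the characteristic polynomial of $A$. In controller canonical form,
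$$v=(y,\dot y,\dots,y^{(2n-1)}),\qquad u=p(d/dt)y,\qquad Cv=\gamma(d/dt)y,$$
where $\gamma$ is a nonzero vector polynomial of degree less than $2n$. Identity (\ref{Fi}) is an equality of quadratic forms in $(v,u)$. Evaluating its Hermitian extension at $((i\tau-A)^{-1}B,1)$ shows that $\Pi(\tau)$ is a nonzero constant multiple of $|\gamma(i\tau)|^2/|p(i\tau)|^2$.

The output $\omega(\cdot,B)$ is observable, because $\omega(\rme^{tA}v,B)=\omega(v,\rme^{-tA}B)$ and $(A,B)$ is controllable. So $\Pi$ has denominator $p(i\tau)$ in lowest terms. Consequently, at a real pole $\tau$, the polynomial $p$ vanishes at $i\tau$ to order $l_\tau$, and $\gamma$ vanishes there to order $l_\tau/2$. The other zeros of $\gamma$ on the imaginary axis are the points $i\tau$ with $\tau\in\ZC$.

The solutions of $\gamma(d/dt)y=0$ of polynomial growth are the sums of terms $y_\tau(t)\rme^{i\tau t}$, where $y_\tau$ is a polynomial of degree less than the order of $\gamma$ at $i\tau$. At a pole, such a term contributes nothing to $u$ and gives a free motion in $\ker(A-i\tau)^{l_\tau/2}$. For $\tau\in\ZC$, boundedness of $u$ forces $y_\tau$ to be constant. The required solutions are therefore
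\begin{equation}\label{motions}
u(t)=\sum_{\tau\in\ZC}a_\tau\rme^{i\tau t}\in\Omega,\qquad v(t)=\rme^{tA}w+\sum_{\tau\in\ZC}a_\tau\rme^{i\tau t}(i\tau-A)^{-1}B,\qquad w\in U .
\end{equation}
They fill $U+\Delta$. Since $\deg\gamma<2n$, such a solution is determined by $v(0)$, which gives the dimension formula. The coefficients $a_\tau$ are mean values of $u(t)\rme^{-i\tau t}$, so the convex set $\Delta$ is compact. By Theorem \ref{twostep}(1), every control set lies over $U+\Delta$.

We next decide which motions (\ref{motions}) lie in $\CC_V$. By Lemma \ref{cutoff} and scaling, they all lie in $\overline{\OC_V^+(0)}\cap\overline{\OC_V^-(0)}$. Suppose that $u$ is not constantly an endpoint of $\Omega$. After any time $t$, it takes values in a compact subset of $\inner\Omega$ on some interval. So from $v(t)$ one can reach a neighborhood of a later point of the motion, and this neighborhood meets $\OC_V^-(0)$. Thus the motion lies in $\CC_V$.

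The remaining motions have $u\equiv\bar u\in\{u_*,u^*\}$. They exist only if $0\in\ZC$, and they fill $\bar v+U$, where $\bar v=-\bar uA^{-1}B$.

Suppose first that $A$ has no real eigenvalue. We claim that $\bar v\in\OC_V^-(0)$. We have $\bar v^+=-\int_0^\infty\rme^{-tA}B^+\bar u\,dt$, while the projection of $\OC_V^-(0)$ to $V^+$ is the open convex set of all $-\int_0^T\rme^{-tA}B^+u(t)\,dt$ with $u$ admissible. If the claim fails, separation gives a nonzero $\ell\in(V^+)^*$ such that $\bar u$ maximizes $-\ell(\rme^{-tA}B^+)u$ over $u\in\Omega$ for all $t\geq0$. Then $\ell(\rme^{-tA}B^+)$ is a nonzero exponential polynomial that does not change sign on $[0,\infty)$. This is impossible, because its leading term is $t^j\rme^{-\sigma t}$ times a nonzero trigonometric polynomial of mean zero. Hence $\bar v+U\subset\CC_V$. In case (1) we thus have $\KC=U+\Delta$, and Theorem \ref{twostep} gives the result.

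In case (2), $A$ is invertible and its spectrum is symmetric, so it has an eigenvalue $\mu>0$. Choose $\ell\in V^*$ with $\ell A=\mu\ell$ and $\ell(B)=1$. Take $\bar u=u^*$; the other endpoint is analogous. An admissible solution starting at $\bar v+w$, with $w\in U$, satisfies
$$\ell(v(T))=-\frac{u^*}{\mu}-\int_0^T\rme^{\mu(T-t)}|u(t)-u^*|\,dt .$$
It can therefore approach neither $0$ nor the other component of $L$. So $\KC=(U+\Delta)\setminus L$, and every control set other than the $\CC_c$ lies over one component of $L$.

If $v(T)$ is close to $\bar v+w'$ with $w'\in U$, the integral above is small. Since $\rme^{tA}$ grows polynomially on $V^0$, the $V^0$-component of $v(T)-\bar v$ is then close to $\rme^{TA}w$. So approximate reachability within $\bar v+U$ is that of the free flow $\rme^{tA}$ on $U$. The unbounded orbits of this flow tend to infinity, and the bounded ones are dense in tori on which the flow is minimal. This gives the remaining control sets in (2).
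\end{proof}

\begin{remark}\label{correction}
For $n=1$ and $\operatorname{tr}A=0$ one finds
$$\Pi(\tau)=\frac{\omega(AB,B)}{\det A-\tau^2}.$$
Assume $\DC\fh_1+\R Z\neq\fh_1$. If $\det A>0$, then $\Pi$ changes sign and there is no collapse. If $\det A<0$, then $\Pi$ has no real zeros or poles, and the control sets are points. Both conclusions agree with \cite[Theorem 4.3]{DDR}.

If $\det A=0$, there is a double pole, and the control sets are lines. In \cite[Theorem 4.1(2)]{DDR} and \cite[Example 4.1]{DR} they are stated to be points. The correction can be checked directly. For $\dot x=y$, $\dot y=u$, $\dot z=xu$, the function $xy-z$ has derivative $y^2$. Moving monotonically from rest at $x_0$ to rest at $x_1$, with speed at most $\varepsilon$, changes $z$ by at most $\varepsilon|x_1-x_0|$. So the equilibria $(x,0,c)$, $x\in\R$, lie in one control set. This uses only piecewise constant controls, which is the class considered in \cite{DDR,DR}. The gap in the earlier argument is that strict increase of a function along an orbit does not pass to the closure of the orbit.
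\end{remark}

\begin{example}\label{real}
Every real, even, strictly proper rational function of degree $2n$ occurs as $\Pi$ on $\HB_n$. Write $\Pi(\tau)=h(i\tau)$, and let $p$ be the denominator of $h$. Take $V=\R[s]/(p)$, let $A$ be multiplication by $s$, and put $B=1$ and $\eta=\alpha=0$. Let $\omega(g_1,g_2)$ be the sum of the residues of $g_1(s)g_2(-s)h(s)$ at the roots of $p$.

On $\HB_3$, the choice $\Pi=(\tau^2-1)^2/(\tau^2+1)^3$ gives control sets that are closed discs. Each is filled by periodic orbits around one equilibrium. The choice $\Pi=(\tau^2-1)^2/\tau^6$ gives control sets of dimension $5$, whereas Remark \ref{half} would allow at most $3$. So condition (S) cannot be dropped from Theorem \ref{main}, even in step two.
\end{example}

\subsection{The case of an arbitrary derivation}\label{gen}

\begin{example}\label{foliation}
Take $\mu=0$ in (\ref{engel}). The motions (a) and (b) of Example \ref{sharp} now steer $(x,a)$ anywhere while $b$ and $z$ stay fixed. Holding $x=\beta/T$ for time $T$ with $u=0$ changes $b$ by $\beta$ and $z$ by $|\beta|^2/T$. Letting $T\to\infty$, we see that the control sets are exactly the hypersurfaces $\{z=c\}$. The system is collapsed, and yet its control sets cover $G$.
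\end{example}

This can happen only for one size of the control range. Denote by $\Sigma_G^\rho$ the system with range $\rho\Omega$.

\begin{theorem}\label{general}
Let $\Sigma_G$ be an LCS with the LARC on any connected Lie group. There is $\rho^*\in[0,\infty]$ such that:
\begin{itemize}
\item[(1)] for $\rho>\rho^*$, the system $\Sigma_G^\rho$ has a control set with nonempty interior;
\item[(2)] for $0<\rho<\rho^*$, the union of all control sets of $\Sigma_G^\rho$ is nowhere dense.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\rho^*$ be the infimum of those $\rho$ for which $\Sigma_G^\rho$ is not collapsed. Control sets grow with the range, so (1) holds. For (2), suppose that the union of the control sets of $\Sigma_G^\rho$ is dense in a nonempty connected open set $N$. It suffices to show that $\Sigma_G^{\rho'}$ is not collapsed for any $\rho'>\rho$.

Let $x_0\in N$, and let $X$ be the closure of its positive orbit for $\Sigma_G^{\rho'}$. The set $X$ is positively invariant, and its interior is dense in it. Hence the points of $X\cap N$ that lie in control sets of $\Sigma^\rho_G$ are dense in $X\cap N$. By Lemma \ref{rec}, each of them has a backward trajectory in $X$ with control in $\rho\Omega$. By compactness of the set of controls, so does every point of $X\cap N$.

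Let $\psi$ be a smooth function whose restriction to $X$ has a local maximum at $x\in X\cap N$. Consider the affine function
$$u\longmapsto d\psi_x\Bigl(\XC(x)+\sum_ju_jZ_j(x)\Bigr).$$
It is nonpositive on $\rho'\Omega$, by positive invariance. It is nonnegative at some point of $\rho\Omega$, because of the backward trajectory. Since $\rho\Omega\subset\inner(\rho'\Omega)$, it vanishes identically.

Thus $\XC$ and the $Z_j$ annihilate all exterior normals of $X$ in $N$. By Bony's theorem \cite[Th\'eor\`eme 2.1]{Bony}, an integral curve of such a field in $N$ that meets $X$ is contained in $X$. The LARC and the Chow--Rashevskii theorem then give $N\subset X$. As $x_0\in N$ was arbitrary, the open set $N$ has property (2) of Definition \ref{cs}. Hence it lies in a control set of $\Sigma_G^{\rho'}$.
\end{proof}

In Example \ref{foliation} one has $\rho^*=1$, and neither conclusion holds at $\rho=\rho^*$. On simply connected nilpotent groups with condition (S), Theorem \ref{main} shows that there is no such exceptional value.

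\end{document}
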